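# Minimax transects and strata for line-intercept estimation of canopy coverage under stratified spatial sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canopy coverage is often estimated by selecting one random site in each of $n$ strata and laying the same transect at every site. This paper determines which transect and which strata minimize the worst-case variance over canopies of bounded perimeter. All weighted paths of a given length and all equal-size strata are admitted, and exact constants are obtained for transects that are short relative to the region and long relative to the strata. For fixed designs, the minimax variance has order $n^{-2}\log n$ and is approached by semicircular transects in regular hexagons. For randomized designs, it has order $n^{-2}\sqrt{\log n}$ and is attained by straight transects with a common random direction, in hexagons stretched along that direction. Straight transects of fixed direction in compact strata have worst-case order $n^{-3/2}$, the same as point sampling. A conservative variance estimator is also given.

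## 1. Introduction

In replicated line-intercept sampling, a transect of length $L$ is laid at each of $n$ sites of a study region, and the fraction of it lying under vegetation is recorded [Kaiser (1983), Gregoire and Valentine (2008)]. Under the design-based approach the canopy is a fixed set, so the precision of the estimate depends on how the transects are placed.

Barabesi, Franceschi and Marcheselli (2012), hereafter BFM, analyze this protocol under "one-per-stratum" Stratified Sampling (SS). Their transects are straight and have a fixed direction. Their strata have diameters of order $n^{-1/2}$, a condition meant to exclude stretched shapes. Building on Barabesi and Marcheselli (2008), they report a variance of order $O(n^{-2+\varepsilon})$ for unions of ellipses and $O(n^{-2})$ for unions of polygons. Reading the canopy at the sites alone gives $O(n^{-3/2})$.

These rates concern one canopy at a time, and they need a proviso on the direction. If a straight part of the canopy edge is parallel to the transects, the recorded fraction jumps as the site crosses it. The attribute is then not a Hölder function, even for a rectangle. The surveyor cannot choose the canopy, but does choose the transect and the strata. It is therefore natural to ask which choice is best when only a bound on the canopy perimeter is known, and whether any choice guarantees the order $n^{-2}$.

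To the best of my knowledge this question has not been considered, although several related results exist. Unbiased estimation with bent and branched transects is treated by Affleck, Gregoire and Valentine (2005). Semicircular test lines are used in stereology to remove directional effects from length estimates [Merz (1967)]. Variances proportional to the perimeter are classical for systematic designs [Kendall (1948), Kiêu and Mora (2006)]. Optimal stratification is known to be connected with quantization [Corlay and Pagès (2015)], and errors of stratified point sampling for rough integrands are bounded by Brandolini et al. (2019). Figalli and Jerison (2014) show that the directional average of the Dirichlet energy of the marginals of a set diverges, through a logarithmic divergence governed by the perimeter. The logarithms below have the same origin.

In this paper the minimax variance is found, including its constant, for both fixed and randomized designs. The order $n^{-2}$ cannot be guaranteed in either class. The best fixed transect is curved, whereas the best randomized transect is straight, and its strata must violate the diameter condition of BFM. The lower bounds average over shifted and rotated test sets, as in the theory of irregularities of distribution [Beck and Chen (1987)]. They also use the relation between projections and energy [Mattila (1990)], the $D$-optimality argument of Kiefer and Wolfowitz (1960) and the moment theorem of Fejes Tóth (1972).

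## 2. Minimax coverage estimation

Let the study region $A\subset\mathbb R^2$ be bounded and open, and let $a(\cdot)$ denote area. Fix a compact set $K\subset A$ with nonempty interior and a number $P>0$. The class $\mathcal C$ consists of the Borel sets $C\subset K$ whose perimeter $P_C$ is at most $P$. The perimeter is taken in the sense of De Giorgi, and equals the boundary length when the boundary is piecewise smooth. The target is the coverage $T=a(C)$.

A *transect* is a probability measure $\mu$ on a path of length at most $L$. Precisely, $\mu$ is the law of $p(S)$, where $p:[0,L]\to\{x:|x|\le L\}$ is $1$-Lipschitz and $S$ has an arbitrary distribution on $[0,L]$. This covers segments, curves, branched figures, clusters of points along a walk, and any weighting of these. The *straight transect* with direction $e$ has $p(t)=(t-L/2)e$ and $S$ uniform. The value recorded at the site $u$ is

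$$y(u)=\int 1_C(u+x)\,\mu(dx).$$

Throughout, $2L$ is smaller than the distance from $K$ to the complement of $A$, so that $\int_Ay=T$.

A *fixed design* consists of a transect and a measurable partition $A_1,\dots,A_n$ of $A$. No connectedness or shape condition is imposed on the strata. Independent sites $V_i$ are selected uniformly in the $A_i$, and $\widehat T_n=\sum_ia(A_i)y(V_i)$ is unbiased, with variance

$$\sigma_n^2=\frac12\sum_{i=1}^n\int_{A_i}\int_{A_i}\bigl(y(u)-y(v)\bigr)^2\,du\,dv. \tag{2.1}$$

In a *randomized design*, the transect and the partition are drawn at random before the sites, and the selected transect is used in every stratum. The variance is then the expectation of (2.1). A design may depend on $n,L,P,K$ and $A$, but not on $C$.

Let $R_{\rm fix}$ and $R_{\rm ran}$ be the infimum of $\sup_{C\in\mathcal C}\operatorname{Var}[\widehat T_n]$ over the fixed and the randomized designs with equal-size strata. Put

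$$h=\sqrt{a(A)/n},\qquad \ell=\log(L/h),\qquad \kappa=\frac5{18\sqrt3}.$$

Here $\kappa$ is the polar moment of inertia of the regular hexagon of unit area. Limits are taken with $A,K,P$ fixed and

$$L\to0,\qquad L/h\to\infty, \tag{2.2}$$

in any manner. The main result (Results 2, 4 and 7 in the Appendix) is that

$$R_{\rm fix}\sim\frac{\kappa}{\pi}\,\frac{Ph^4}{L}\,\ell \tag{2.3}$$

and

$$R_{\rm ran}\sim\frac{2\kappa}{\pi}\,\frac{Ph^4}{L}\,\sqrt\ell. \tag{2.4}$$

Since (2.2) imposes no relation between the two limits, the case of a fixed transect length is covered as follows. For each $\varepsilon>0$ and each sufficiently small fixed $L$, both formulas hold within a factor $1\pm\varepsilon$ for all large $n$. The orders are then $n^{-2}\log n$ and $n^{-2}\sqrt{\log n}$. Allowing strata of unequal sizes can reduce either quantity by at most a bounded factor (Result 8).

The value (2.3) is approached by regular hexagonal strata and a semicircular transect, with weights that are nearly uniform and vanish smoothly at the two ends.

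The value (2.4) is attained by the following design, which will be called the *stretched honeycomb*.

1. Draw one direction uniformly at random, and use the straight transect with that direction at all sites.
2. Take a tiling by regular hexagons of area $h^2$. Dilate it by $\ell^{1/4}$ along the transects and contract it by $\ell^{1/4}$ across them.
3. Shift the tiling uniformly at random.

In both designs, the cells contained in $A$ are strata, and the rest of $A$ is divided arbitrarily into strata of area $h^2$.

The square root has a simple explanation. On average over the direction, the mean squared increments of $y$ across a straight transect exceed those along it by a factor $\ell$. Stretching the strata balances the two contributions and produces their geometric mean. A fixed design cannot exploit this, because the canopy edges may be oriented in the least favorable way.

## 3. Variance estimation

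Let $W=(W_1,W_2)$ be the difference of two independent uniform points in one stretched hexagon, with the first coordinate along the transects. Define the design constant

$$v=\frac{h^2}{\pi L}\,\mathrm E\Bigl[W_1^2+W_2^2\log\frac{12L}{|W_2|}\Bigr].$$

Whenever the hexagons have diameter at most $L$, the stretched honeycomb satisfies

$$\operatorname{Var}[\widehat T_n]\le vP_C \tag{3.1}$$

(Result 2). Under (2.2), for every fixed $C\in\mathcal C$ of positive area,

$$\operatorname{Var}[\widehat T_n]\sim vP_C\sim\frac{2\kappa}{\pi}\,\frac{P_Ch^4}{L}\sqrt\ell \tag{3.2}$$

(Result 3). Hence the large-sample variance depends on the canopy only through its perimeter.

Suppose that the boundary of $C$ is piecewise smooth, and let $Z$ be the total number of times that the $n$ transects cross it. Crofton's formula gives $\mathrm E[Z]=2LP_C/(\pi h^2)$. Therefore

$$\widehat\sigma_n^2=\frac{\pi h^2v}{2L}\,Z$$

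has expectation at least $\operatorname{Var}[\widehat T_n]$ by (3.1), and its relative bias vanishes by (3.2). No ordering or pairing of the strata is needed. Consistency is not claimed, since each survey uses a single direction.

## 4. An application to customary protocols

Call a stratification *compact* if all its strata have diameter at most $\beta h$, with $\beta$ fixed. This is the diameter condition of BFM. The table gives the worst-case variance over $\mathcal C$ under (2.2), up to constant factors (Result 8). "Best possible" refers to the infimum over all partitions, of any sizes and shapes.

| Transect | Strata | Worst-case variance | Order for fixed $L$ |
|---|---|---|---|
| Single point | best possible | $h^3$ | $n^{-3/2}$ |
| Straight, fixed direction | any compact | $h^3$ | $n^{-3/2}$ |
| Fixed figure with two nonparallel straight legs | best possible | $h^3$ | $n^{-3/2}$ |
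| Straight, fixed direction | best possible | $h^{10/3}L^{-1/3}$ | $n^{-5/3}$ |
| Circle, or straight with a common random direction | any compact | $h^4\ell/L$ | $n^{-2}\log n$ |

The second row is the protocol of BFM. The third includes L-shaped, Y-shaped and triangular transects of fixed orientation. In the worst case, none of these improves on the order of point sampling, and unions of polygons suffice to show it.

The last row gives two simple remedies that leave compact strata unchanged. Its order cannot be improved by any transect, fixed or random, as long as the strata are compact. Stretching is thus necessary for (2.4). It is also essential that the random direction be shared: independent directions at the different sites give a worst-case variance of order at least $Lh^2$ (Remark 1).

These gains require transects longer than $h$. If $L/h$ stays bounded, every design has worst-case variance of order at least $h^3$ (Result 8). In the Monterano survey of BFM, $a(A)=1045$ ha, $n=50$ and $L=200$ m, so that $h\approx457$ m and $L/h\approx0.44$. That survey lies outside the regime (2.2). With the same transects, $L$ would exceed $h$ only beyond about $260$ sites.

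## 5. Concluding remarks

Under SS, a transect can improve the guaranteed order of the variance from $n^{-3/2}$ to almost $n^{-2}$, provided that it is curved or that its direction is randomized once for the whole survey. This accounts for the polynomial part of the gain. Stretching the strata adds a factor of order $\sqrt{\log n}$, and (2.4) shows that nothing further is available.

The optimality statements concern the estimator $\widehat T_n$ and protocols that replicate one transect at independently selected sites. Systematic arrangements, such as transects joined end to end, are outside this class. The exact constants for unequal strata, and for a bounded ratio $L/h$, are not determined here.

## Appendix

Below, $\|\cdot\|$ is the norm of $L^2(\mathbb R^2)$. Positive constants $c,c'$ and the constants in $O(\cdot)$ may depend on $A,K,P,\beta$ and on a fixed auxiliary number $\varepsilon$. "Eventually" refers to (2.2), and holds uniformly over the designs under consideration.

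**Result 1** (increments of the attribute). Let $\gamma(w)=a\bigl(C\triangle(C+w)\bigr)$, and let $\bar\gamma(t)$ be its mean over the circle $|w|=t$. The following facts are standard [see Galerne (2011)]:

$$\gamma(w)\le P_C|w|,\qquad \bar\gamma(t)\le\frac2\pi P_Ct,\qquad \lim_{t\downarrow0}\frac{\bar\gamma(t)}t=\frac2\pi P_C. \tag{A.1}$$

Since $\gamma$ is subadditive, $\bar\gamma$ is Lipschitz with constant $2P_C/\pi$. Expanding the square gives

$$\omega(w):=\|y(\cdot+w)-y\|^2=\iint\bigl[\gamma(x-x'+w)-\gamma(x-x')\bigr]\mu(dx)\mu(dx'). \tag{A.2}$$

By Jensen's inequality, $\omega(w)\le\gamma(w)\le P|w|$.

Suppose that a set $E$ contains $A_i-A_i$ for every stratum on which $y$ does not vanish identically. Then (2.1) gives

$$\sigma_n^2\le\frac12\int_E\omega(w)\,dw. \tag{A.3}$$

Finally, consider a lattice tiling by cells of area $h^2$ and diameter at most $L$, converted into a stratification as in Section 2. Every cell on which $y$ is not identically zero lies in $A$. Hence (2.1) may be computed as a sum over all cells of the tiling.

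**Result 2** (upper bound for the stretched honeycomb). Take the straight transect with a uniformly random direction. Write $w=(w_1,w_2)$ in coordinates attached to the transect, and let $\bar\omega(w)$ be the mean of $\omega(w)$ over the direction. The difference of two uniform points on the transect has density $k(t)=(L-|t|)_+/L^2$. Hence (A.2) gives $\bar\omega=\omega_1+\omega_2$, where

$$\omega_1=\int k(t)\bigl[\bar\gamma(|t+w_1|)-\bar\gamma(|t|)\bigr]dt,\qquad
\omega_2=\int k(t-w_1)\Bigl[\bar\gamma\Bigl(\sqrt{t^2+w_2^2}\Bigr)-\bar\gamma(|t|)\Bigr]dt.$$

Let $|w|\le L$. Use the symmetry in $t$ to transfer the difference in $\omega_1$ to $k$, and note that $L^2k(t)=\frac12|t+L|+\frac12|t-L|-|t|$. This yields

$$\omega_1=\frac1{L^2}\int(|w_1|-|t|)_+\bigl[\bar\gamma(L+t)-\bar\gamma(|t|)\bigr]dt\le\frac{2P_C}{\pi L}w_1^2. \tag{A.4}$$

Next, $k\le1/L$ and $\sqrt{t^2+w_2^2}-|t|\le\min\{|w_2|,w_2^2/(2|t|)\}$. Integration over $|t|\le2L$ gives

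$$\omega_2\le\frac{2P_C}{\pi L}\,w_2^2\Bigl(1+\log\frac{4L}{|w_2|}\Bigr)\le\frac{2P_C}{\pi L}\,w_2^2\log\frac{12L}{|w_2|}. \tag{A.5}$$

Averaging (2.1) over the uniform shift of the tiling and over the direction gives

$$\operatorname{Var}[\widehat T_n]=\tfrac12h^2\,\mathrm E[\bar\omega(W)],$$

so (3.1) follows.

We may write $W=(h\ell^{1/4}Z_1,h\ell^{-1/4}Z_2)$, where $(Z_1,Z_2)$ is bounded, has a fixed law, and satisfies $\mathrm E[Z_1^2]=\mathrm E[Z_2^2]=\kappa$. Each of the two terms in the expectation defining $v$ is then asymptotic to $\kappa h^2\sqrt\ell$. Thus $v\sim2\kappa h^4\sqrt\ell/(\pi L)$, which proves the upper bound in (2.4).

**Result 3** (asymptotic equality for each canopy). Fix $C$ with positive area. We show that (A.4) and (A.5) are asymptotic equalities, uniformly in the values $w$ of $W$. These values satisfy $|w|/L\to0$ and, eventually, $|w_2|\le h$.

By (A.4) and (A.1),

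$$\omega_1=\frac{w_1^2}{L^2}\bigl(\bar\gamma(L)+O(|w_1|)\bigr)=(1+o(1))\frac{2P_C}{\pi L}w_1^2.$$

For $\omega_2$, write $\bar\gamma(t)=2P_Ct/\pi-\rho(t)$. The function $\rho$ is nondecreasing, and $\varepsilon_L=\sup_{0<t\le3L}\rho(t)/t$ tends to zero.

Consider first the linear part. Restricting the integral to $|w_2|\le|t|\le L/\ell$ shows that it contributes at least

$$(1-o(1))\frac{2P_C}{\pi L}w_2^2\log\frac L{|w_2|}.$$

For the remainder, the set of $t$ with $|t|<s<\sqrt{t^2+w_2^2}$ has length at most $2\min\{s,w_2^2/s\}$. By Fubini's theorem and integration by parts, the contribution of $\rho$ is at most

$$\frac2L\int_0^{3L}\min\{s,w_2^2/s\}\,d\rho(s)\le\frac{2\varepsilon_L}{L}w_2^2\Bigl(2+\log\frac{3L}{|w_2|}\Bigr).$$

This is negligible relative to the linear part, and (3.2) follows.

**Result 4** (upper bound for the semicircle). Fix $\varepsilon>0$. Let $g$ be a smooth probability density with compact support in $(0,\pi)$ and $g\le(1+\varepsilon)/\pi$, extended with period $2\pi$. Let $\mu$ be the law of $(L/\pi)(\cos\phi,\sin\phi)$, where $\phi$ has density $g$.

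The stationary phase formula [Stein (1993), Chapter VIII] gives, uniformly in $\theta$ as $\lambda\to\infty$,

$$\int_0^{2\pi}g(\phi)e^{-i\lambda\cos(\phi-\theta)}d\phi=\sqrt{\frac{2\pi}\lambda}\Bigl(g(\theta)e^{-i(\lambda-\pi/4)}+g(\theta+\pi)e^{i(\lambda-\pi/4)}\Bigr)+O(\lambda^{-3/2}).$$

At most one of the two terms is nonzero. Taking $\lambda=L|\xi|/\pi$, we find that $m(\xi)=|\int e^{-i\xi\cdot x}\mu(dx)|^2$ satisfies

$$m(\xi)\le\frac{2(1+\varepsilon)^2}{L|\xi|}+\frac{c'}{(L|\xi|)^2},\qquad m(\xi)\le\min\Bigl\{1,\frac{c'}{L|\xi|}\Bigr\}. \tag{A.6}$$

Let $\nu(d\xi)=(2\pi)^{-2}|\widehat{1_C}(\xi)|^2d\xi$. By Plancherel's theorem, $\bar\gamma(t)=2\int(1-J_0(t|\xi|))\,d\nu$. Since $1-J_0\ge c$ on $[1,\infty)$, (A.1) gives $\nu(|\xi|\ge s)=O(1/s)$. Dyadic summation then gives

$$\int_{|\xi|\le s}|\xi|^j\,d\nu=O(s^{j-1}),\qquad j=2,3.$$

The case $j=1$ requires a sharp constant. Since $\int_0^\infty(1-J_0(t))t^{-2}dt=1$, we may choose $\Lambda$ so that the same integral over $[1/\Lambda,\Lambda]$ is at least $1/(1+\varepsilon)$. Then

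$$\int_{1/L\le|\xi|\le1/h}|\xi|\,d\nu\le(1+\varepsilon)\int_{h/\Lambda}^{\Lambda L}\frac{\bar\gamma(t)}{2t^2}\,dt\le(1+\varepsilon)\frac P\pi(\ell+2\log\Lambda).$$

Split $y=y_0+y_1$, where $y_0$ contains the frequencies $|\xi|\le1/h$. The preceding estimates and (A.6) imply, uniformly on $\mathcal C$,

$$\|\nabla y_0\|^2\le(1+\varepsilon)^3\frac{2P\ell}{\pi L}+O(1/L),\qquad h^2\|D^2y_0\|^2+h^{-2}\|y_1\|^2=O(1/L). \tag{A.7}$$

Now tile the plane with regular hexagons of area $h^2$. Define the seminorm

$$\sigma(f)^2=h^2\sum_{\text{cells}}\int_{\text{cell}}(f-\bar f)^2,$$

where $\bar f$ is the cell mean. Then $\sigma_n=\sigma(y)$ and $\sigma(y_1)\le h\|y_1\|$.

On a cell, let $q$ be the mean of $\nabla y_0$. Two applications of the Poincaré inequality show that $y_0$ differs from an affine function with gradient $q$ by at most $c'h^2\|D^2y_0\|_{L^2(\text{cell})}$ in $L^2(\text{cell})$. The centered affine function has squared norm

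$$\frac\kappa2h^4|q|^2\le\frac\kappa2h^2\int_{\text{cell}}|\nabla y_0|^2.$$

Hence

$$\sigma_n\le\sqrt{\kappa/2}\,h^2\|\nabla y_0\|+c'h^3\|D^2y_0\|+h\|y_1\|.$$

By (A.7),

$$\sup_{\mathcal C}\sigma_n^2\le\bigl((1+\varepsilon)^3+o(1)\bigr)\frac{\kappa Ph^4\ell}{\pi L}.$$

Letting $\varepsilon\downarrow0$ proves the upper bound in (2.3).

**Result 5** (projections of an arbitrary transect). For $\theta\in[0,\pi]$, let $e_\theta=(\cos\theta,\sin\theta)$. Let $F_\theta$ be the distribution function of $e_\theta\cdot x$ under $\mu$, and let $b_\theta\le L$ be the width of the path in that direction. Define

$$N_\theta(s)^2=\int\bigl(F_\theta(t+s)-F_\theta(t)\bigr)^2dt=\iint\bigl(|s|-|e_\theta\cdot(x-x')|\bigr)_+\,\mu(dx)\mu(dx'). \tag{A.8}$$

The increment of $F_\theta$ has integral $s$ and is supported in an interval of length $b_\theta+|s|$. By the Cauchy–Schwarz inequality,

$$N_\theta(s)^2\ge\frac{s^2}{b_\theta+|s|}. \tag{A.9}$$

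Put $r=h\ell$, so that $r/L\to0$, and let $I_\theta=N_\theta(r)^2/r^2$. The function $N_\theta$ is even, and on $[0,\infty)$ it is nondecreasing and subadditive. Thus $N_\theta(r)\le\lceil r/|s|\rceil N_\theta(s)$, which gives

$$N_\theta(s)^2\ge\frac{I_\theta s^2}{(1+|s|/r)^2}. \tag{A.10}$$

After integration over $\theta$, the last integrand in (A.8) is a nonincreasing function of $|x-x'|$. Since $p$ is $1$-Lipschitz, $\int I_\theta\,d\theta$ cannot increase if the path is replaced by $t\mapsto(t,0)$ with the same weights. Applying (A.9) to this segment gives

$$\int_0^\pi I_\theta\,d\theta\ge\int_0^\pi\frac{d\theta}{L|\cos\theta|+r}\ge\frac2L\log\frac Lr=(2+o(1))\frac\ell L. \tag{A.11}$$

For a probability measure $\Pi$ on $[0,\pi]$, set

$$H=\int I_\theta\,e_\theta e_\theta^\top\,\Pi(d\theta).$$

Two choices of $\Pi$ will be used.

*The uniform choice.* Since $b_\theta\le\int_0^L|e_\theta\cdot p'(t)|\,dt$, we have $\int_0^\pi b_\theta\,d\theta\le2L$. For every unit vector $e$, (A.9) and the Cauchy–Schwarz inequality give

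$$e^\top He\ge\frac1\pi\int_0^\pi\frac{(e\cdot e_\theta)^2}{b_\theta+r}\,d\theta\ge\frac1\pi\,\frac{\bigl(\int_0^\pi|e\cdot e_\theta|\,d\theta\bigr)^2}{2L+\pi r}=\frac{2+o(1)}{\pi L}.$$

By (A.11), $\operatorname{tr}H\ge(2+o(1))\ell/(\pi L)$. A lower bound on the smaller eigenvalue and one on the trace together give

$$\sqrt{\det H}\ge(1-o(1))\frac{2\sqrt\ell}{\pi L}. \tag{A.12}$$

*The $D$-optimal choice.* The function $I_\theta$ is continuous and positive, so some $\Pi$ maximizes $\det H$, and the maximum is positive. Differentiating $\log\det H$ toward a point mass at $\theta$ gives

$$I_\theta\,e_\theta^\top H^{-1}e_\theta\le2\qquad\text{for every }\theta.$$

Since $\int_0^\pi(e_\theta^\top H^{-1}e_\theta)^{-1}d\theta=\pi\sqrt{\det H}$, it follows from (A.11) that

$$\sqrt{\det H}\ge\frac1{2\pi}\int_0^\pi I_\theta\,d\theta\ge(1-o(1))\frac\ell{\pi L}. \tag{A.13}$$

Taking $e_\theta$ to be an eigenvector shows that each eigenvalue of $H$ is at least $\min_\theta I_\theta/2\ge1/(2L+2r)$.

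For both choices, the eigenvalues of $H$ are eventually at least $1/(4L)$. All these estimates are uniform over transects.

**Result 6** (test canopies). Fix $\varepsilon\in(0,1/4)$, and put $\tau=(1+\varepsilon)\delta^2/P$. Choose $\delta$ so small that $K$ contains a square $Q^+$ of side $\delta+2\tau$, and

$$\tau\le\varepsilon\delta,\qquad \frac{(\delta+2\tau)^2}\tau+6(\delta+2\tau)\le P. \tag{A.14}$$

Let $Q$ and $Q^-$ be the concentric parallel squares of sides $\delta$ and $\delta-2\tau$. Eventually $L\le\tau/16$. Draw a random canopy as follows.

- With probability $1-\varepsilon$, draw $\theta$ from $\Pi$ and an independent $\phi$ uniformly from $[0,2\tau)$. Take the striped set
$$C=\{u\in Q^+:e_\theta\cdot u-\phi\in[0,\tau)+2\tau\mathbb Z\}.$$
- With probability $\varepsilon$, take a disc of radius $\tau/8$ whose center is uniform in $Q$.

The chord length of $Q^+$ in a given direction is a unimodal function of the offset. Hence the stripe edges have total length at most $a(Q^+)/\tau+\sqrt2(\delta+2\tau)$. By (A.14), every test canopy belongs to $\mathcal C$.

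Let $\Omega(u,v)$ be the mean of $(y(u)-y(v))^2$ over the test canopy. Suppose that $u,v\in Q$ and that $w=u-v$ satisfies $|w|\le\tau/2$. Both transects lie in $Q^+$. Since $|w|+2L<\tau$, at most one stripe edge contributes to $y(u)-y(v)$. Averaging over $\phi$ gives

$$\Omega(u,v)\ge\frac{1-\varepsilon}\tau\int N_\theta(e_\theta\cdot w)^2\,\Pi(d\theta)\ge\frac{1-\varepsilon}\tau\,\frac{w^\top Hw}{(1+|w|/r)^2}, \tag{A.15}$$

where the second step uses (A.10).

Suppose instead that $u\in Q$ and $|u-v|>\tau/2$. With probability at least $c$, the canopy is a disc centered within $\tau/16$ of $u$. On that event $y(u)=1$ and $y(v)=0$, so

$$\Omega(u,v)\ge c. \tag{A.16}$$

Now take either choice of $\Pi$ from Result 5. Let $\Delta_0=2\sqrt\ell/(\pi L)$ for the uniform choice and $\Delta_0=\ell/(\pi L)$ for the $D$-optimal one. Set

$$M=\Bigl(H/\sqrt{\det H}\Bigr)^{1/2},\qquad D=\frac{(1-\varepsilon)^2}{(1+\varepsilon)^2}\,\frac{\Delta_0}\tau,$$

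so that $\det M=1$. For each fixed $R>0$, eventually

$$\begin{aligned}
\Omega(u,v)&\ge D\min\{|M(u-v)|^2,Rh^2\} &&\text{for }u,v\in Q,\\
\Omega(u,v)&\ge DRh^2 &&\text{for }u\in Q^-,\ v\notin Q.
\end{aligned} \tag{A.17}$$

There are three cases.

- If $|w|\le\varepsilon r$, use (A.15) with (A.12) or (A.13).
- If $\varepsilon r<|w|\le\tau/2$, then (A.15) and the eigenvalue bound give $\Omega\ge ch^2\ell^2/L$. This eventually exceeds $DRh^2=O(Rh^2\ell/L)$.
- If $|w|>\tau/2$, use (A.16) and the fact that $h^2\ell/L\to0$. This case includes the second line of (A.17).

**Result 7** (sharp lower bounds). We use the moment theorem of Fejes Tóth (1972), also proved in Gruber (1999). Let $G$ be a convex polygon with at most six sides, let $z_1,\dots,z_N$ be points of the plane, and let $f$ be nondecreasing. Then

$$\int_G\min_jf(|x-z_j|)\,dx\ge N\int_{G_N}f(|x|)\,dx,$$

where $G_N$ is a regular hexagon of area $a(G)/N$ centered at the origin.

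Consider any equal-size stratification, and let $\bar\sigma^2$ be the mean of (2.1) over the test canopy. Fix $\eta\in(0,1/3)$ and take $R=8/\eta$ in (A.17). Call $A_i$ *inner* if $a(A_i\cap Q)\ge(1-\eta)h^2$. The number of inner strata is at most

$$N=\Bigl\lceil\frac{\delta^2}{(1-\eta)h^2}\Bigr\rceil.$$

For an inner stratum, let $X,X'$ be independent and uniform on $A_i\cap Q$, and put

$$m_i=\tfrac12\,\mathrm E\bigl[\min\{|M(X-X')|^2,Rh^2\}\bigr].$$

We claim that some point $z_i$ satisfies

$$\mathrm E\bigl[\min\{|M(X-z_i)|^2,h^2\}\bigr]\le\frac{m_i}{1-2\eta}. \tag{A.18}$$

This is trivial if $m_i\ge h^2$. Otherwise, choose $x_0$ with $\mathrm E[\min\{|M(X-x_0)|^2,Rh^2\}]\le2m_i$, and let $B$ be the event $|M(X-x_0)|^2\le Rh^2/4$. Markov's inequality gives $\Pr(B^c)\le\eta m_i/h^2\le\eta$. When both $X$ and $X'$ satisfy the condition defining $B$, the truncation in $m_i$ is inactive. With $z_i=\mathrm E[X\mid B]$, this gives

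$$m_i\ge\Pr(B)\,\mathrm E\bigl[|M(X-z_i)|^21_B\bigr].$$

The left side of (A.18) is therefore at most $m_i/(1-\eta)+\eta m_i$, which proves the claim.

By (A.17) and (A.18), an inner stratum contributes to $\bar\sigma^2$ at least

$$D\,a(A_i\cap Q)^2m_i\ge(1-3\eta)Dh^2\int_{A_i\cap Q}\min\{|M(u-z_i)|^2,h^2\}\,du.$$

Any other stratum has area greater than $\eta h^2$ outside $Q$. By the second line of (A.17), it contributes at least

$$\tfrac12\,a(A_i\cap Q^-)\,\eta h^2\,DRh^2\ge Dh^4a(A_i\cap Q^-).$$

Add arbitrary points, if necessary, so that there are exactly $N$ points $z_j$. Summing the contributions gives

$$\bar\sigma^2\ge(1-3\eta)Dh^2\int_{Q^-}\min_j\min\{|M(u-z_j)|^2,h^2\}\,du.$$

Apply the moment theorem to the parallelogram $MQ^-$, with $f(t)=\min\{t^2,h^2\}$. The comparison hexagon has area at most $h^2$, hence circumradius less than $h$, so the truncation is inactive on it. Using (A.14),

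$$\bar\sigma^2\ge(1-3\eta)Dh^2\,\frac{\kappa\,a(Q^-)^2}N
\ge(1-o(1))(1-3\eta)(1-\eta)\frac{(1-\varepsilon)^2(1-2\varepsilon)^4}{(1+\varepsilon)^3}\,\kappa Ph^4\Delta_0. \tag{A.19}$$

For a fixed design, $\Pi$ may depend on $\mu$. The $D$-optimal choice and $\sup_{\mathcal C}\sigma_n^2\ge\bar\sigma^2$ then give the lower bound in (2.3), on letting $\varepsilon,\eta\downarrow0$.

For a randomized design, take the uniform choice. The law of the test canopy no longer depends on the design, and (A.19) holds for every realization of the design. Averaging over the design gives the lower bound in (2.4).

**Result 8** (orders for particular protocols and unequal strata). Fix $\varepsilon$ in Result 6 and a square $Q_0\subset Q$ of diameter $\tau/2$. Any partition into $n$ strata satisfies

$$\sum_ia(A_i\cap Q_0)^2\ge a(Q_0)^2/n.$$

Suppose that $E_t$ contains every difference $u-v$ for which $u$ and $v$ lie in the same set $A_i\cap Q_0$ and $\Omega(u,v)\le t$. The set of such pairs has measure at most $a(Q_0)a(E_t)$. It follows from (2.1) that

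$$a(E_t)\le\frac{a(Q_0)}{2n}\quad\Longrightarrow\quad\bar\sigma^2\ge\frac{t\,a(Q_0)^2}{4n}=c\,th^2. \tag{A.20}$$

In each case below, $t$ is a sufficiently small constant multiple of the stated quantity, so that (A.20) applies. Estimates of $\Omega$ use (A.15) unless otherwise stated.

(a) *Unequal strata.* By (A.17), we may take $a(E_t)=\pi t/D$ for $t<DRh^2$. Choosing $t$ of order $Dh^2$ recovers the orders in (2.3) and (2.4).

(b) *A point, or two nonparallel legs.* If a straight leg carries mass at least $\alpha$ and $e_\theta$ is normal to it, then (A.8) gives $N_\theta(s)^2\ge\alpha^2|s|$. For a single point, the same holds in every direction with $\alpha=1$. Let $\Pi$ be uniform on two such nonparallel normals. Then $\Omega\ge c|w|$, where $c$ also depends on the masses and the angle of the legs, and $t$ may have order $h$. For the upper bound, use square strata, (A.3) and $\omega(w)\le P|w|$.

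(c) *A straight transect of fixed direction, with compact strata.* Let $\Pi$ be concentrated on the normal direction. Then $\Omega\ge c|w_2|$ and $a(E_t)=O(th)$, so $t$ may again have order $h$. The upper bound follows from (A.3) as in (b).

(d) *A straight transect of fixed direction $e$, with arbitrary strata.* Let $\Pi$ be uniform on the tangent and normal directions. By (A.9),

$$\Omega\ge c\Bigl(\frac{w_1^2}{L+|w_1|}+|w_2|\Bigr).$$

Hence $a(E_t)=O(t^{3/2}L^{1/2})$ for $t\le L$, and $t$ may have order $h^{4/3}L^{-1/3}$.

For the upper bound, the derivative of $y$ along $e$ is $L^{-1}[1_C(\cdot+Le/2)-1_C(\cdot-Le/2)]$. Its squared norm is $\gamma(Le)/L^2\le P/L$. Therefore $\omega(w)\le2P(w_1^2/L+|w_2|)$. Use rectangles with sides $(h^2L)^{1/3}$ along the transect and $h^{4/3}L^{-1/3}$ across it. Then (A.3) gives $\sigma_n^2=O(h^{10/3}L^{-1/3})$.

(e) *Any fixed or random transect, with compact strata.* Take $\Pi$ uniform. By (A.11), $H$ has an eigenvalue at least $c\ell/L$, with unit eigenvector $e$. For $|w|\le\beta h\le r$, this gives $\Omega\ge c(\ell/L)(e\cdot w)^2$. Hence $a(E_t)=O(h\sqrt{tL/\ell})$, and $t$ may have order $h^2\ell/L$.

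For the straight transect with a common random direction, the matching upper bound follows from (A.3)–(A.5), with $E$ the disc of radius $\beta h$. For a circle, $m(\xi)=J_0(L|\xi|/(2\pi))^2$ satisfies the second bound in (A.6). Thus (A.7) holds with a larger leading constant. It remains to insert $\omega(w)\le|w|^2\|\nabla y_0\|^2+4\|y_1\|^2$ into (A.3).

(f) *Short transects.* Suppose that $n\to\infty$ with $L/h$ bounded. The first inequality in (A.15) remains valid. With $\Pi$ uniform, (A.9) gives $\Omega\ge c|w|^2/(L+|w|)$, so $t$ may have order $h$. Every fixed or randomized design therefore has worst-case variance at least $ch^3$, with $c$ depending also on the bound for $L/h$.

**Remark 1.** Suppose that the strata have equal sizes and that straight transects receive independent uniform directions. Write $y_\theta$ for the attribute with direction $e_\theta$. Conditioning on the sites gives

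$$\operatorname{Var}[\widehat T_n]\ge h^2\int_A\operatorname{Var}_\theta[y_\theta(u)]\,du.$$

Let $C\in\mathcal C$ be a fixed square. Consider a site inside it, at distance $t\in[L/8,L/4]$ from one side and farther than $L$ from the others. Measuring $\theta$ from the normal to that side,

$$y_\theta(u)=\min\Bigl\{1,\frac12+\frac t{L|\cos\theta|}\Bigr\},$$

and its variance is bounded below by a positive constant. Such sites occupy an area of order $L$. Hence $\operatorname{Var}[\widehat T_n]\ge cLh^2$.
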